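# Local Negations and Projective Geometries: Representing AGM Contraction beyond Possible Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article describes contraction operators that satisfy recovery and the supplementary AGM postulates, without assuming any connective. In every Tarskian logic, the operators that satisfy the AGM postulates and two of their classical consequences, partial antitony and conjunctive factoring, correspond one-to-one to chains of *local negations*. The two extra postulates are redundant when the lattice of belief sets is modular, provided that inputs are arbitrary sets, or finite sets in a compact logic. For compact modular logics with arbitrary sets as inputs, each link of the chain is a direct product of finite-dimensional projective geometries. The operator comes from a preference between worlds exactly when all these geometries are single points. It follows that a compact, modular, AGM-compliant logic obeys Grove's representation theorem if and only if it is distributive. For consistent systems of real linear equations, every link of dimension at least three acts by orthogonal complements for a positive definite, possibly non-symmetric, bilinear form.

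## 1 Introduction

The theory of Alchourrón, Gärdenfors and Makinson (1985) pairs postulates with constructions. For contraction in classical propositional logic (CPL), the best known pairing is due to Grove (1988): an agent satisfies all the AGM postulates exactly when she gives up a belief by admitting its most plausible countermodels.

Less is known for other logics. Flouris et al. (2006) characterized the *AGM-compliant* logics, where the basic postulates can be met. Ribeiro et al. (2018) represented contraction with all the postulates in Boolean logics that need not be compact. Other general constructions give up recovery (Ribeiro et al. 2013; Zhuang et al. 2019). Revision has a representation theorem in every Tarskian logic (Falakh et al. 2022), but Klumpp and Ribeiro (2024) record the construction of contraction in all AGM-compliant logics as an open problem. Recently, Grimaldi et al. (2026) introduced Abstract Worlds Semantics (AWS) and transferred it to Tarskian logics through the lattice of belief sets. Their world-selection constructions assume a topological logic, whose lattice is distributive, and their article leaves out the supplementary postulates.

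This raises two questions. How far does the semantics of preferred worlds reach, and what do the postulates describe beyond that point? We prove the following.

1. In every Tarskian logic, the AGM postulates with partial antitony and conjunctive factoring describe exactly the chains of local negations (Theorem 3.3). In modular logics the AGM postulates alone suffice, for arbitrary inputs and also for finite inputs under compactness (Theorem 2.4).
2. In compact modular logics with arbitrary inputs, local negations split into finite-dimensional projective geometries (Theorem 4.4). A possible world is the special case of a geometry with one point.
3. Among compact, modular, AGM-compliant logics, preferences between worlds account for all the operators exactly in the topological ones (Theorem 4.7). In this class, the hypothesis of Grimaldi et al. cannot be weakened.

Section 2 presents the postulates. Section 3 gives the general representation theorem and recovers Grove's semantics from it. Section 4 develops the geometric classification and applies it to linear equations. Section 5 concludes. Proofs are collected in the Appendix, and we use the axiom of choice freely.

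## 2 Supplementary Postulates for Belief Set Operators

We follow the notation of Grimaldi et al. (2026). Let $\langle\mathbb L,Cn\rangle$ be a Tarskian logic and $\mathcal K$ its lattice of belief sets. The meet is $\cap$, the join is $M+N=Cn(M\cup N)$, and the least element is $O=Cn(\emptyset)$. We write $[D,K]$ for the belief sets between $D$ and $K$.

The logic is *compact* if every consequence of a set follows from a finite subset. It is *AGM-compliant*, or decomposable, if for all belief sets $O\ne M\subseteq K$ there is a belief set $X\subsetneq K$ with $X+M=K$.

A *Tarskian representation* is a set $\mathcal V$ of valuations, or worlds, each making true a set $T_v\ne\mathbb L$, such that $Cn(M)=\mathcal T(\|M\|)$. Here
$$\|M\|=\{v\in\mathcal V\mid M\subseteq T_v\},\qquad \mathcal T(A)=\bigcap_{v\in A}T_v .$$
Every logic has *Suszko's representation*, where the $T_v$ are all the belief sets other than $\mathbb L$. A representation is *topological* if $\|M\cap N\|=\|M\|\cup\|N\|$ for all $M,N\in\mathcal K$. A logic is topological if it has such a representation, and then $\mathcal K$ is distributive.

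A lattice is *modular* if $X\subseteq Z$ implies $X+(Y\cap Z)=(X+Y)\cap Z$. We call a logic modular if $\mathcal K$ is, and a belief set $K$ modular if $[O,K]$ is. Distributive logics are modular. So is reasoning with equations between elements of a fixed group, ring or module, where belief sets are congruences. Consistent belief sets of linear equations, including those of the XOR fragment of CPL, are also modular.

### 2.1 Full and strong rationality

**Definition 2.1.** A *domain* is a set $\mathcal D\subseteq\mathcal K$ that contains $O$ and every $Cn(\varphi)$ and is closed under $+$. It is *adequate* if, whenever $N+X=W$ with $N,W\in\mathcal D$ and $X\in\mathcal K$, there is $P\in\mathcal D$ with $P\subseteq X$ and $N+P=W$.

The domain $\mathcal K$ gives the Multiple Change framework, with success understood as in choice contraction (Fuhrmann and Hansson 1994). It is always adequate.

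The domain $\mathcal K_{\rm fin}$ of finitely axiomatizable belief sets gives the AGM framework. It is adequate in compact logics. It is also adequate if there is an implication satisfying the deduction theorem: generate $P$ by the sentences $\alpha_1\to(\cdots\to(\alpha_k\to\beta_j))$, where the $\alpha_i$ axiomatize $N$ and the $\beta_j$ axiomatize $W$.

**Definition 2.2.** Fix $K\in\mathcal K$. A *contraction of $K$ on $\mathcal D$* is a map $M\mapsto K-M$ from $\mathcal D$ to $\mathcal K$ satisfying:

- **(−1)** $K-M\subseteq K$ (inclusion).
- **(−2)** $K\subseteq(K-M)+M$ (recovery).
- **(−3)** If $M\ne O$ then $M\not\subseteq K-M$ (success).
- **(−4)** If $M\not\subseteq K$ then $K-M=K$ (vacuity).

It is *fully rational* if it satisfies the supplementary postulates, which keep their traditional numbers:

- **(−7)** $(K-M)\cap(K-N)\subseteq K-(M+N)$ (conjunctive overlap).
- **(−8)** If $M\not\subseteq K-(M+N)$ then $K-(M+N)\subseteq K-M$ (conjunctive inclusion).

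It is *strongly rational* if it is fully rational and satisfies:

- **(−A)** $M\cap(K-M)\subseteq K-(M+N)$ (partial antitony).
- **(−F)** $K-(M+N)$ is $K-M$, or $K-N$, or their intersection (conjunctive factoring).

Closure and extensionality are built into the definition. In CPL, (−A) and (−F) follow from full rationality (Alchourrón et al. 1985).

We abbreviate $K-Cn(\varphi)$ as $K-\varphi$. An input $M\in\mathcal D$ is *proper* if $O\ne M\subseteq K$. All other inputs return $K$. Following Gärdenfors and Makinson (1988), we compare proper inputs by entrenchment:
$$M\preceq N\quad\text{iff}\quad M\not\subseteq K-(M+N).$$

**Example 2.3.** Inés believes that two switches $x$ and $y$ are off. Her language consists of linear equations modulo 2, so her non-trivial beliefs are $x=0$, $y=0$ and $x=y$. She contracts as follows, and sets $K-K=O$.

| Belief given up | Belief kept | World admitted | Countermodel passed over |
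|---|---|---|---|
| $x=0$ | $y=0$ | $(1,0)$ | $(1,1)$ |
| $y=0$ | $x=y$ | $(1,1)$ | $(0,1)$ |
| $x=y$ | $x=0$ | $(0,1)$ | $(1,0)$ |

The belief sets generated by any two of these equations have sum $K$ and intersection $O$. Hence Inés is strongly rational. Yet her choices of worlds form a cycle, so no ranking explains them.

Similar cycles are known for Horn revision (Delgrande and Peppas 2015). We will see that this one is the smallest member of a family of geometric objects.

### 2.2 The modular case

The classical derivations of (−A) and (−F) use Boolean connectives. The modular law can take their place.

**Theorem 2.4.** *If $K$ is modular and $\mathcal D$ is adequate, then every fully rational contraction of $K$ on $\mathcal D$ is strongly rational.*

*Proof in Appendix A.1.*

Without modularity, full rationality does not even make entrenchment transitive.

**Example 2.5.** Let $K=\mathbb L=\{r,x,y,b\}$. The other belief sets are the subsets of $\{r,x\}$, of $\{r,y\}$ and of $\{b\}$. Put $K-K=\emptyset$ and
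$$K-\{x\}=K-\{r,x\}=\{r,y\},\qquad K-\{r\}=K-\{y\}=K-\{r,y\}=\{b\},\qquad K-\{b\}=\{x\}.$$
Recovery and success are immediate. The three displayed values are disjoint, and each is taken on a family closed under $+$. This gives (−7). The only nested inputs in the display with different values are $\{r\}\subset\{r,x\}$, and $r\in K-\{r,x\}$. This gives (−8). However, $\{r\}\preceq\{b\}\preceq\{x\}$ and $\{r\}\not\preceq\{x\}$.

We therefore use strong rationality when the logic is arbitrary.

## 3 Systems of Local Negations

Full meet contraction in CPL sends $\varphi\in K$ to $K\cap Cn(\neg\varphi)$. This map obeys three laws of negation that can be stated without connectives.

### 3.1 Arbitrary Tarskian logics

**Definition 3.1.** Let $C\in[O,K]$. A *local negation with scope $C$* is a map $\nu$ from $\{M\in\mathcal D\mid M\subseteq C\}$ to $[O,K]$ satisfying the following, where $D=\bigcap_M\nu(M)$ is called its *core*:

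- **(N1)** $\nu(M+N)=\nu(M)\cap\nu(N)$ (De Morgan).
- **(N2)** $M+\nu(M)=K$ (explosion).
- **(N3)** $M\cap\nu(M)\subseteq D$ (excluded middle).

It is *proper* if $C\not\subseteq D$. It *governs* an input $M$ if $M\subseteq C$ and $M\not\subseteq D$. We write $C_\nu$ and $D_\nu$ for the scope and the core.

Here $K$ plays the role of the contradiction and $D$ that of the tautologies.

**Definition 3.2.** A *system* for $K$ is a set $\mathcal S$ of proper local negations such that:

- **(S1)** any two distinct members are comparable under the relation $\nu<\mu$ iff $C_\mu\subseteq C_\nu\cap D_\nu$;
- **(S2)** every proper input is governed by some member.

Scopes decrease strictly along $<$, so this is a linear order. If $\nu<\mu$, then every input in the scope of $\mu$ lies in $D_\nu$. Hence the governing member is unique. The *induced operator* is $K-M=\nu(M)$ if $\nu$ governs $M$, and $K-M=K$ if $M$ is not proper.

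**Theorem 3.3.** *In any Tarskian logic, for any $K$ and any domain $\mathcal D$, taking the induced operator is a bijection from the systems for $K$ to the strongly rational contractions of $K$ on $\mathcal D$. Moreover, if $\nu$ governs $M$ and $\mu$ governs $N$, then $M\preceq N$ iff $\nu\le\mu$.*

*Proof in Appendix A.2.*

In Multiple Change, a system is built by transfinite recursion. At each step one chooses any proper local negation on the beliefs that lie in all earlier cores.

**Corollary 3.4.** *For $\mathcal D=\mathcal K$, the systems, listed in increasing order, are exactly the ordinal-indexed sequences $(\nu_\alpha)_{\alpha<\lambda}$ of proper local negations, with cores $D_\alpha$, such that $\nu_\alpha$ has scope*
$$C_\alpha=K\cap\bigcap_{\beta<\alpha}D_\beta \tag{1}$$
*and the same formula gives $C_\lambda=O$.*

*Proof in Appendix A.3.*

### 3.2 Topological logics

In a topological logic, a local negation is set complementation within the worlds of its core. This gives Grove's semantics.

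**Theorem 3.5.** *Let $\mathcal V$ be a topological representation and $\mathcal D$ an adequate domain. A map from $\mathcal D$ to $\mathcal K$ is a fully rational contraction of $K$ iff there is a total preorder on $\mathcal V$ such that:*

1. *the worlds of $\|K\|$ are tied and strictly precede the others;*
2. *$\min(\|M\|^c)\ne\emptyset$ for every $M\in\mathcal D\setminus\{O\}$;*
3. *$\|K-M\|=\|K\|\cup\min(\|M\|^c)$ for every $M\in\mathcal D$.*

*Proof in Appendix A.4.*

This covers CPL and the Boolean logics of Ribeiro et al. (2018). In terms of AWS, the supplementary postulates say that the world-selection function minimizes a total preorder on proper inputs.

## 4 The Geometry of Multiple Contraction

In this section $K$ is modular and, unless stated otherwise, $\mathcal D=\mathcal K$. This includes the AGM framework whenever all belief subsets of $K$ are finitely axiomatizable.

### 4.1 A classification of local negations

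**Definition 4.1.** A *De Morgan complementation* of a bounded lattice is a map $\pi$ such that $\pi(X)$ is a complement of $X$ and $\pi(X\vee Y)=\pi(X)\wedge\pi(Y)$. It need not be an involution.

A *shell* of $K$ is a pair $(D,\pi)$, where $D\subsetneq K$ is a belief set and $\pi$ is a De Morgan complementation of $[D,K]$. A *shell sequence* is an ordinal-indexed sequence of shells $(D_\alpha,\pi_\alpha)_{\alpha<\lambda}$ with $C_\alpha+D_\alpha=K$ for all $\alpha<\lambda$ and $C_\lambda=O$, where $C_\alpha$ is given by (1).

**Proposition 4.2.** *Let $K$ be modular. The shell sequences of $K$ correspond bijectively to its fully rational contractions on $\mathcal K$. For a proper input $M$,*
$$K-M=\pi_\alpha(M+D_\alpha),\qquad\text{where $\alpha$ is least with } M\not\subseteq D_\alpha .$$

**Corollary 4.3.** *For such a contraction and a proper input $M$, the set $K-M$ is the intersection of the sets $K-\varphi$, where $\varphi$ ranges over the least entrenched sentences of $M\setminus O$. Hence the contraction is determined by its restriction to $\mathcal K_{\rm fin}$.*

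*Proofs in Appendix A.5.*

Not every AGM operator is such a restriction. In CPL with infinitely many atoms, take full meet contraction of $K=\mathbb L$ and a maximal consistent set $M$. Corollary 4.3 would give $K-M=O$, which violates recovery. The same example shows that partial meet choice contraction can violate recovery for infinite inputs. Its identification with the basic postulates in Grimaldi et al. (2026, Section 4.2) therefore needs a restriction, and we do not use it.

We now describe the shells. A *projective geometry* is the lattice of subspaces of a projective space whose lines have at least three points. Geometries of length 1, 2 and 3 are called *points*, *lines* and *planes*.

Let $V$ be a left vector space over a division ring. A *sesquilinear form* on $V$ is a biadditive map with $B(ax,by)=b\,B(x,y)\,\theta(a)$ for some anti-endomorphism $\theta$ of the ring. It is *anisotropic* if $B(x,x)\neq0$ for all $x\ne0$.

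**Theorem 4.4.** *Let the logic be compact, $K$ modular, and $(D,\pi)$ a shell of $K$. Then $[D,K]$ is a direct product of projective geometries $P_i$ of finite length, and $\pi$ acts coordinatewise by De Morgan complementations $\pi_i$. Moreover:*

1. *If $P_i$ is a point, $\pi_i$ exchanges its two elements.*
2. *If $P_i$ is a line, $\pi_i$ is given by an injective self-map of its points with no fixed point.*
3. *If $P_i$ has length at least 3, it has infinitely many points. Unless it is a non-Desarguesian plane, it is the subspace lattice of a vector space $V$, and there is an anisotropic sesquilinear form $B$ with*
$$\pi_i(X)=\{y\in V\mid B(x,y)=0\text{ for all }x\in X\}.$$

*Conversely, the maps described in these items are De Morgan complementations, and so is any product of De Morgan complementations.*

*Proof in Appendix A.6.*

The step from complementations to forms goes back to Birkhoff and von Neumann (1936). They assumed finite dimension and an involutive complementation. Here both the complementation and finite dimension are derived from the AGM postulates.

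### 4.2 When worlds are enough

To make the negative results as strong as possible, we allow any representation and any relation.

**Definition 4.5.** A contraction is *preferential* if there are a Tarskian representation and a binary relation $\lhd$ on its worlds such that
$$K-M=K\cap\mathcal T(\min(\|M\|^c))$$
for every proper input $M$. Here $\min(A)$ consists of the $v\in A$ for which no $u\in A$ satisfies $u\lhd v$.

**Theorem 4.6.** *Let the logic be compact and $K$ modular. For a fully rational contraction of $K$ on $\mathcal K$, the following are equivalent:*

1. *every factor of every shell is a point;*
2. *the contraction is preferential, by the strict part of a total preorder;*
3. *its restriction to $\mathcal K_{\rm fin}$ is preferential.*

*Proof in Appendix A.7.*

Thus Example 2.3, whose only shell is a line, cannot be explained by adding worlds or by dropping transitivity. This contrasts with revision, where non-transitive preferences always suffice (Falakh et al. 2022).

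**Theorem 4.7.** *For a compact, modular, AGM-compliant logic, the following are equivalent:*

1. *$\mathcal K$ is distributive;*
2. *the logic is topological;*
3. *every fully rational contraction on $\mathcal K$, of any belief set, is preferential;*
4. *every fully rational contraction on $\mathcal K_{\rm fin}$, of any belief set, is preferential.*

*When these conditions hold, total preorders suffice.*

*Proof in Appendix A.8.*

### 4.3 Linear equations

Consider the logic whose sentences are the linear equations $u\cdot x=t$ over a field $F$, with worlds $x\in F^m$. It is compact. A consistent belief set $K$ is a finite-dimensional vector space of equations, and its belief subsets are its subspaces. Hence $K$ is modular, and both domains have the same proper inputs.

**Corollary 4.8.** *Let $K$ be consistent and of dimension $n\ge1$. Its fully rational contractions correspond bijectively to the finite sequences of shells $(D_i,\pi_i)$ for which the natural map $K\to\prod_iK/D_i$ is an isomorphism.*

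1. *If $F=\mathbb R$ and $\dim K/D_i\ge3$, then $\pi_i$ is given by a bilinear form $B$ on $K/D_i$ with $B(z,z)>0$ for $z\ne0$. The form is symmetric iff the equations governed by this shell satisfy* reciprocity*: $\psi\in K-\varphi$ iff $\varphi\in K-\psi$.*
2. *If $F=\mathbb F_2$, there are exactly $a_n|GL_n(\mathbb F_2)|$ fully rational contractions, where $a_0=a_1=1$ and $a_n=a_{n-1}+a_{n-2}/3$. Exactly $|GL_n(\mathbb F_2)|$ of them are preferential, an exponentially small fraction.*

*Proof in Appendix A.9.*

**Example 4.9.** Inés now believes that $m\ge3$ real quantities are all zero. Suppose she is fully rational, satisfies reciprocity, and has $K-K=O$. Then she has a single shell, given by a symmetric positive definite matrix $\Sigma$. After giving up $u\cdot x=0$, with $u\neq 0$, her worlds form the line spanned by $\Sigma u$. If she then expands by $u\cdot x=t$, she believes
$$x=\frac{t\,\Sigma u}{u^{\mathsf T}\Sigma u}.$$
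This is the conditional mean of a centered Gaussian vector with covariance $\Sigma$, although no probability or distance was assumed.

## 5 Conclusions And Future Work

Strongly rational contraction is represented by local negations in every Tarskian logic. The same holds for fully rational contraction in modular logics with an adequate domain. For Multiple Change in compact modular logics, the components are finite-dimensional projective geometries, and Grove's semantics is the case where all of them are points.

Three matters remain open. We have no representation of fully rational contractions that fail (−A) or (−F) in non-modular logics. Theorem 4.4 uses compactness and infinite inputs, and it does not describe the complementations of non-Desarguesian planes. Finally, it would be useful to combine local negations with the credibility and questionability relations of AWS, in order to treat supplementary postulates for versatile operators.

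## A Proofs

We write $f(M)=K-M$. For any contraction, (−7), (−8), (−A) and (−F) hold trivially when $M$ or $N$ is not proper. Indeed, either one of them is $O$ and $f(O)=K$, or one of them is not contained in $K$ and $f(M+N)=K$. So we check these postulates only on proper inputs. For inputs $M\subseteq W$, (−8) says that $M\not\subseteq f(W)$ implies $f(W)\subseteq f(M)$, and (−A) says that $M\cap f(M)\subseteq f(W)$.

We use two elementary facts about modular lattices. Comparable complements of an element are equal. Also, $X\mapsto X\cap C$ is an isomorphism from $[D,C+D]$ to $[C\cap D,C]$, with inverse $M\mapsto M+D$ (*transposition*).

### A.1 Proof of Theorem 2.4

**Postulate (−A).** Let $N\subseteq W$ be proper inputs and put $E=f(W)$. Suppose that some $\varphi\in N\cap f(N)$ is not in $E$, and let $M=Cn(\varphi)$. This is a proper input, and (−8) gives $E\subseteq f(M)$. Put
$$X=W\cap f(N)\cap f(M).$$
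We have $M\subseteq W\cap f(N)$ and $N\subseteq W$. So modularity and recovery give
$$M+X=(M+f(M))\cap W\cap f(N)=W\cap f(N),$$
$$N+(W\cap f(N))=(N+f(N))\cap W=W.$$
Since $M\subseteq N$, it follows that $N+X=W$. By adequacy, there is $P\in\mathcal D$ with $P\subseteq X$ and $N+P=W$. Then (−7) gives $f(N)\cap f(P)\subseteq E$. As $P\subseteq f(N)$ and $P+f(P)=K$, modularity yields
$$f(N)=P+(f(P)\cap f(N))\subseteq P+E\subseteq f(M).$$
Thus $\varphi\in f(M)$, contradicting success.

**Postulate (−F).** Let $M,N$ be proper and $W=M+N$. If neither is contained in $f(W)$, then (−7) and (−8) give $f(W)=f(M)\cap f(N)$. By success they are not both contained in it, so assume that $N\subseteq f(W)$ and $M\not\subseteq f(W)$. Then $f(W)\subseteq f(M)$ and $M+f(W)=W+f(W)=K$. By modularity and (−A),
$$f(M)=f(W)+(M\cap f(M))=f(W).\qquad\blacksquare$$

### A.2 Proof of Theorem 3.3

For an input $M$ in the scope of a local negation $\nu$,
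$$M\subseteq D_\nu\iff M\subseteq\nu(M)\iff\nu(M)=K. \tag{2}$$
The first condition implies the second by the definition of the core. The second implies the third by (N2), and the third implies the first by (N3).

**From systems to postulates.** Inclusion and vacuity hold by definition, recovery by (N2), and success by (2). Let $\nu$ govern $M$ and $\mu$ govern $N$. Assume $\nu\le\mu$; we check the postulates for both orders of $M$ and $N$. Note that $\nu$ governs $M+N$.

If $\nu=\mu$, then $f(M+N)=f(M)\cap f(N)$. This gives (−7), (−8) and (−F), while (N3) gives (−A). By (2), neither $M$ nor $N$ is contained in $f(M+N)$.

If $\nu<\mu$, then $N\subseteq C_\nu\cap D_\nu$, so $\nu(N)=K$ and $f(M+N)=f(M)$. Also $N\subseteq D_\nu\subseteq f(M+N)$. These two facts give all four postulates, and $M\not\subseteq f(M+N)$ by success.

The two cases also prove the claim about $\preceq$.

**From postulates to systems.** Let $f$ be strongly rational. Success makes $\preceq$ reflexive and total.

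For transitivity, let $M\preceq N\preceq P$ and $W=M+N+P$. If $P\not\subseteq f(W)$, then (−8) gives $f(W)\subseteq f(N+P)$, so $N\not\subseteq f(W)$. In the same way, $N\not\subseteq f(W)$ implies $M\not\subseteq f(W)$. By success, one of the three inputs is not contained in $f(W)$. Hence $M\not\subseteq f(W)$. If $M\subseteq f(M+P)$, then (−A) would give
$$M\subseteq(M+P)\cap f(M+P)\subseteq f(W).$$
Therefore $M\preceq P$.

Write $\approx$ and $\prec$ for the symmetric and strict parts of $\preceq$. We have three facts.

- (i) If $M\preceq N$, then $M+N\approx M$. This follows from the definition and success.
- (ii) If $M\approx N$, then $f(M+N)=f(M)\cap f(N)$, by (−7) and (−8).
- (iii) If $M\prec N$, then $N\subseteq f(M+N)=f(M)$. Indeed, $N\subseteq f(M+N)$ by definition and $N\not\subseteq f(N)$ by success. This excludes two of the alternatives in (−F).

For each $\approx$-class $r$, put
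$$C_r=Cn\Big(\bigcup_{N\succeq r}N\Big),\qquad D_r=\bigcap_{M\in r}f(M).$$
By (iii), every input $N\succ r$ lies in $D_r$. Hence $r\prec s$ implies $C_s\subseteq C_r\cap D_r$. By success, no member of $r$ lies in $D_r$. It follows that a proper input lies in $C_r$ exactly when its class is $r$ or a later one.

On inputs contained in $C_r$, define $\nu_r(M)=f(M)$ if $M\in r$, and $\nu_r(M)=K$ otherwise. The core of $\nu_r$ is $D_r$. Facts (i)–(iii) give (N1), and recovery gives (N2). For (N3), an input in the scope but outside $r$ already lies in $D_r$. If $M\in r$, then for every $N\in r$, (−A) and (ii) give
$$M\cap f(M)\subseteq f(M+N)\subseteq f(N).$$
So $\nu_r$ is a proper local negation that governs exactly the members of $r$. The maps $\nu_r$ form a system that induces $f$.

**Uniqueness.** Let any system induce $f$. Each member $\nu$ governs some input, namely $Cn(\varphi)$ for $\varphi\in C_\nu\setminus D_\nu$. By the claim about $\preceq$, the inputs it governs form one class $r$. By (S1), the proper inputs contained in $C_\nu$ are those of class $r$ or later. They generate $C_\nu$, because $\mathcal D$ contains every $Cn(\varphi)$. Thus $C_\nu=C_r$, and (2) gives $\nu=\nu_r$. By (S2), every class occurs. $\blacksquare$

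### A.3 Proof of Corollary 3.4

Take a non-empty subset $\mathcal S'$ of a system. Let $W$ be the belief set generated by its scopes, and let $\mu$ govern $W$. Every $\nu\in\mathcal S'$ has $C_\nu\subseteq C_\mu$, so $\nu\ge\mu$. If all these inequalities were strict, we would have $W\subseteq D_\mu$. Hence $\mu$ is the least member of $\mathcal S'$, and the system is well-ordered.

Enumerate it as $(\nu_\alpha)_{\alpha<\lambda}$. For $\alpha\le\lambda$, let $W$ be the right side of (1). If $W\ne O$, it is governed by some $\nu_\gamma$, and necessarily $\gamma\ge\alpha$. For $\alpha=\lambda$ this is impossible, so $W=O$. For $\alpha<\lambda$ we obtain
$$O\ne C_{\nu_\alpha}\subseteq W\subseteq C_{\nu_\gamma}\subseteq C_{\nu_\alpha}.$$

Conversely, (1) gives (S1). Since $C_\lambda=O$, every proper input $M$ has a least $\alpha$ with $M\not\subseteq D_\alpha$, and $\nu_\alpha$ governs it. $\blacksquare$

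### A.4 Proof of Theorem 3.5

Let $f$ be fully rational. Since $\mathcal K$ is distributive, Theorems 2.4 and 3.3 give a system inducing $f$. Put $R_\nu=\|D_\nu\|\setminus\|C_\nu\|$. These sets are disjoint from $\|K\|$. They are pairwise disjoint, because $\nu<\mu$ implies $\|D_\nu\|\subseteq\|C_\mu\|$. Rank $\|K\|$ first, then the sets $R_\nu$ in the order of the system, and all remaining worlds last.

Let $\nu$ govern $M$. Every world ranked before $R_\nu$ satisfies $C_\nu$, and hence $M$. Therefore
$$\min(\|M\|^c)=\|D_\nu\|\setminus\|M\|\ne\emptyset.$$
We have $\|K\|\subseteq\|\nu(M)\|\subseteq\|D_\nu\|$. By (N2), $\|\nu(M)\|\cap\|M\|=\|K\|$. By (N3) and the topological property, $\|D_\nu\|\subseteq\|M\|\cup\|\nu(M)\|$. Together these give item 3 for $M$.

If $M\not\subseteq K$, the minimum is the non-empty set $\|K\|\setminus\|M\|$. If $M=O$, it is empty. So items 1–3 hold.

Conversely, assume items 1–3. Item 3 gives inclusion and recovery. With item 2 it gives success, and with item 1 it gives vacuity. Postulate (−7) follows from $\min(A\cup A')\subseteq\min(A)\cup\min(A')$. For (−8), let $M\subseteq W$ be proper with $M\not\subseteq f(W)$. Then $\min(\|W\|^c)$ meets $\|M\|^c$. Hence $\min(\|M\|^c)\subseteq\min(\|W\|^c)$, and so $f(W)\subseteq f(M)$. $\blacksquare$

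### A.5 Proofs of Proposition 4.2 and Corollary 4.3

**Proposition 4.2.** By Theorems 2.4 and 3.3 and Corollary 3.4, it suffices to match the proper local negations with scope $C$ with the shells $(D,\pi)$ satisfying $C+D=K$.

Given such a shell, $\nu(M)=\pi(M+D)$ satisfies (N1)–(N3), with core $\pi(K)=D$. It is proper because $C+D\ne D$. It determines $\pi$, since $\pi(X)=\nu(X\cap C)$ by transposition.

Given $\nu$, its core is $D=\nu(C)$ by (N1). So $C+D=K$, and $D\ne K$ because $\nu$ is proper. Define $\pi(X)=\nu(X\cap C)$ on $[D,K]$. Transposition and (N1) give the De Morgan law. Put $M=X\cap C$, so that $X=M+D$. Then $X+\pi(X)=K$ by (N2), while modularity and (N3) give
$$X\cap\pi(X)=D+(M\cap\nu(M))=D.$$
Finally, for every belief set $M\subseteq C$, (N1) and (2) give $\pi(M+D)=\nu(M+(D\cap C))=\nu(M)$. $\blacksquare$

**Corollary 4.3.** Let $\nu$ govern $M$. By Theorem 3.3, the least entrenched sentences of $M\setminus O$ are those of $M\setminus D_\nu$. Let $Y$ be the intersection of the corresponding sets $K-\varphi$. By (N1), $\nu(M)\subseteq Y$. By success, $Y\cap M\subseteq D_\nu$. Modularity now gives $Y=\nu(M)+(M\cap Y)=\nu(M)$. Entrenchment between sentences depends only on finite inputs, which proves the last claim. $\blacksquare$

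### A.6 Proof of Theorem 4.4

We use four classical results.

- **(G1)** A complemented modular algebraic lattice is a direct product of projective geometries (Crawley and Dilworth 1973, Chapters 4 and 13).
- **(G2)** A Desarguesian plane, or a projective geometry of length at least 4 (possibly infinite), is the subspace lattice of a vector space over a division ring (ibid., Chapter 13).
- **(G3)** If $V$ is an infinite-dimensional vector space over a division ring, then $\dim V^*>\dim V$ (Erdős and Kaplansky; see Jacobson 1953, Chapter IX).
- **(G4)** Let $g$ map the one-dimensional subspaces of one vector space injectively to those of another, both over division rings. Suppose that $a\subseteq b+c$ implies $g(a)\subseteq g(b)+g(c)$, and that the image of $g$ spans a space of dimension at least 3. Then $g$ is induced by a map that is semilinear for some homomorphism of the division rings (Faure 2002).

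A De Morgan complementation of a modular lattice satisfies
$$X\le Y\iff\pi(Y)\le\pi(X). \tag{3}$$
The forward direction follows from the De Morgan law. Conversely, if $\pi(Y)\le\pi(X)$, then $\pi(X\vee Y)=\pi(Y)$. So $Y$ and $X\vee Y$ are comparable complements of $\pi(Y)$, and they are equal.

**Splitting.** The interval $[D,K]$ is modular and complemented. It is algebraic by compactness, with compact elements $D+Cn(S)$ for finite $S\subseteq K$. By (G1), it is a product $\prod_iP_i$ of projective geometries.

Let $z_i$ have coordinate 1 at $i$ and 0 elsewhere, and identify $P_i$ with $[0,z_i]$. Define $\pi_i(x)$ as the $i$-th coordinate of $\pi(x)$. This is a De Morgan complementation of $P_i$. For $X=(x_i)_i$, (3) gives $\pi(X)\le(\pi_i(x_i))_i$. Both sides are complements of $X$, so they are equal.

**Finite length.** We adapt the classical argument that infinite-dimensional spaces have no duality (Baer 1952). Suppose $P_i$ has infinite length. By (G2), it is the subspace lattice of an infinite-dimensional space $V$. Take a basis $(h_j)$ of $V^*$ and put $H_j=\ker h_j$. Each $\pi_i(H_j)$ is a complement of a hyperplane, so it is one-dimensional.

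For distinct $j_1,\dots,j_k$, the subspace $H=H_{j_1}\cap\dots\cap H_{j_{k-1}}$ is not contained in $H_{j_k}$. By (3), $\pi_i(H)$ contains $\pi_i(H_{j_1}),\dots,\pi_i(H_{j_{k-1}})$ but not $\pi_i(H_{j_k})$. So the subspaces $\pi_i(H_j)$ are linearly independent. Hence $\dim V^*\le\dim V$, contradicting (G3).

**Points and lines.** Item 1 is immediate. In a line, the complements of a point are the other points. The De Morgan law says precisely that distinct points have distinct images. This proves item 2 and its converse.

**Finite factors are points or lines.** Suppose $P_i$ is finite and has an element $E$ of height 3. By modularity, $\rho(X)=\pi_i(X)\wedge E$ is a De Morgan complementation of the finite plane $[0,E]$. By (3) and finiteness, it is an anti-automorphism. We show that some point $x$ satisfies $x\le\rho(x)$, which is impossible for a complementation. This fact is classical (Ball 1948; Hoffman et al. 1956), and we include the short trace argument.

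Let $q\ge2$ be the order of the plane. Index a matrix $A$ by the points, with $A_{xy}=1$ if $y\le\rho(x)$ and $A_{xy}=0$ otherwise. Its rows describe distinct lines, so $AA^{\mathsf T}=qI+J$, where $J$ is the all-ones matrix. By (3), $y\le\rho(x)$ iff $\rho^2(x)\le\rho(y)$. Since $\rho^2$ permutes the points, $A^{\mathsf T}=A\Pi$ for a permutation matrix $\Pi$.

Work modulo a prime dividing $q$. Then $A^2=J\Pi^{-1}=J$ has rank 1, so $A$ has at most one non-zero eigenvalue, counted with multiplicity. The all-ones vector has eigenvalue $q+1=1$. Thus the trace of $A$ is 1, and some diagonal entry is non-zero.

**Forms.** Suppose $P_i$ has length at least 3 and is not a non-Desarguesian plane. By (G2), it is the subspace lattice of a space $V$ with $3\le\dim V<\infty$. For a one-dimensional subspace $a$, let $g(a)\subseteq V^*$ be the annihilator of the hyperplane $\pi_i(a)$.

By (3), $g$ is injective. If $a\subseteq b+c$, then $\pi_i(a)\supseteq\pi_i(b)\cap\pi_i(c)$, so $g(a)\subseteq g(b)+g(c)$. The hyperplanes assigned to a basis intersect in $\pi_i(V)=0$, so the image of $g$ spans $V^*$.

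Regard $V^*$ as a left space over the opposite ring. By (G4), $g$ is induced by a semilinear map $L:V\to V^*$. Put $B(x,y)=L(x)(y)$. This form is sesquilinear. The formula in item 3 holds for one-dimensional $X$, and hence for all $X$ by the De Morgan law. The form is anisotropic because $a\cap\pi_i(a)=0$.

**Converse.** Let $B$ be anisotropic on a finite-dimensional space, and define $\pi_i$ by the formula in item 3. The De Morgan law is clear. The subspace $\pi_i(X)$ has codimension at most $\dim X$ and meets $X$ trivially, so it is a complement of $X$. Products are checked coordinatewise. $\blacksquare$

### A.7 Proof of Theorem 4.6

**(1) implies (2).** Each $[D_\alpha,K]$ is a power set algebra. So for $X\ne D_\alpha$, the complement $\pi_\alpha(X)$ is the intersection of the coatoms that do not contain $X$.

In Suszko's representation, give rank $\alpha$ to the coatoms of $[D_\alpha,K]$, and rank $\lambda$ to all other worlds. No coatom receives two ranks $\alpha<\beta$, since it would contain $D_\alpha+D_\beta\supseteq C_\beta+D_\beta=K$.

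Let $M$ be proper and let $\alpha$ be least with $M\not\subseteq D_\alpha$. All worlds of smaller rank satisfy $M$. Its minimal countermodels are therefore the coatoms of rank $\alpha$ that do not contain $M$. Their intersection is $\pi_\alpha(M+D_\alpha)=K-M$.

**(2) implies (3)** by restriction.

**(3) implies (1).** Suppose that a shell $(D,\pi)$, with scope $C$, has a factor that is not a point. Then $[D,K]$ has distinct atoms $X_1,X_2,X_3$, any two of which have the same sum $E$. Since $X_j=(X_j\cap C)+D$, we can choose $\varphi_j\in(X_j\cap C)\setminus D$. Then $X_j=D+Cn(\varphi_j)$. For $W=Cn(\{\varphi_1,\varphi_2,\varphi_3\})$, we have
$$K-\varphi_j=\pi(X_j),\qquad D\subseteq K-W=\pi(E)\ne K.$$

Take a preferential representation of the restriction to $\mathcal K_{\rm fin}$. Since $K-W\ne K$, there is $v\in\min(\|W\|^c)$, and $D\subseteq T_v$. If $T_v$ contained two of the $\varphi_j$, it would contain $E\supseteq W$. So it omits two of them, say $\varphi_1$ and $\varphi_2$.

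Then $v$ is also minimal in the smaller sets $\|\varphi_1\|^c$ and $\|\varphi_2\|^c$. Hence $T_v$ contains $\pi(X_1)$ and $\pi(X_2)$. As complements of atoms in a modular lattice, these are coatoms of $[D,K]$, and they are distinct by (3). Thus $T_v\supseteq K\supseteq W$, a contradiction. $\blacksquare$

### A.8 Proof of Theorem 4.7

Call a belief set $T$ *saturated* if it is maximal among the belief sets omitting some sentence $\varphi$. Then $T^*=T+Cn(\varphi)$ is the least belief set strictly containing $T$. By compactness and Zorn's lemma, the saturated sets form a Tarskian representation. This representation is topological exactly when every saturated $T$ is *prime*, meaning that $A\cap A'\subseteq T$ implies $A\subseteq T$ or $A'\subseteq T$ for all belief sets $A,A'$.

**(1) implies (2).** If $T$ is saturated and $A,A'\not\subseteq T$, distributivity gives
$$T+(A\cap A')=(T+A)\cap(T+A')\supseteq T^*.$$
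So $T$ is prime.

**(2) implies (3) and (4)**, with total preorders, by Theorem 3.5. Both domains are adequate.

**Each of (3) and (4) implies (1).** Suppose $\mathcal K$ is not distributive. Then the representation above is not topological. So there are a saturated $T$ and belief sets $A,A'\not\subseteq T$ with $A\cap A'\subseteq T$.

We first find an interval that is a line. By modularity, $T+(A\cap T^*)=T^*$, and likewise for $A'$. Intersecting with $T^*$, we may therefore assume $A,A'\subseteq T^*$. Put
$$K=A+A',\qquad D=(A\cap T)+(A'\cap T).$$
Each of $A$, $A'$ and $K$ has sum $T^*$ with $T$. By transposition, each covers its intersection with $T$. Since $D\subseteq T$, we have $A\cap D=A\cap T$, so $A+D$ covers $D$. The same holds for $A'+D$. Two applications of modularity give
$$(A+D)\cap(A'+D)=(A'\cap T)+(A\cap T)+(A\cap A')=D.$$
So $K$ is the sum of two distinct atoms of $[D,K]$, and this interval has length 2. The set $K\cap T$ is a third atom, since it is covered by $K$ and contains neither $A$ nor $A'$. Thus $[D,K]$ is a line. Any permutation of its points without fixed points gives a shell $(D_0,\pi_0)$ with $D_0=D$.

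We extend this shell to a shell sequence. As long as $C_\alpha\ne O$, pick $\psi\in C_\alpha\setminus O$. By AGM-compliance, there is $X\subsetneq K$ with $X+Cn(\psi)=K$, and so $\psi\notin X$. By compactness and Zorn's lemma, extend $X$ to a belief set $D_\alpha$ that is maximal among the belief subsets of $K$ omitting $\psi$.

Any larger belief subset of $K$ contains $X$ and $\psi$, so it equals $K$. Hence $[D_\alpha,K]$ has two elements and gives a shell, and $C_\alpha+D_\alpha=K$. The sets $C_\alpha$ decrease strictly, so the recursion reaches $O$.

By Proposition 4.2, the induced contraction is fully rational, and so is its restriction to $\mathcal K_{\rm fin}$. Its first shell is a line. By Theorem 4.6, the restriction is not preferential, and therefore neither is the contraction. So (3) and (4) both fail. $\blacksquare$

### A.9 Proof of Corollary 4.8

Shell sequences are finite, because the scopes are strictly decreasing subspaces. Let $U_i\subseteq K^*$ be the annihilator of $D_i$. The condition $C_i+D_i=K$ says that $U_i\cap\sum_{j<i}U_j=0$. The condition $\bigcap_iD_i=O$ says that $\sum_iU_i=K^*$. Together they say that $K^*=\bigoplus_iU_i$, which is dual to the stated isomorphism. Proposition 4.2 gives the first claim. Each $[D_i,K]$ is the subspace lattice of $K/D_i$, so it is a single projective geometry.

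**Item 1.** Apply the step *Forms* of A.6 to $V=K/D_i$. The only field endomorphism of $\mathbb R$ is the identity, so $B$ is bilinear. The function $B(z,z)$ does not vanish on the connected set $V\setminus\{0\}$. After a change of sign, it is positive there.

The equations governed by the shell represent all non-zero vectors of $V$, because $C_i+D_i=K$. So reciprocity says that $B(z,w)=0$ iff $B(w,z)=0$. This holds if $B$ is symmetric. Conversely, for $z\ne0$ put
$$w'=w-\frac{B(z,w)}{B(z,z)}\,z.$$
Then $B(z,w')=0$, so reciprocity gives $0=B(w',z)=B(w,z)-B(z,w)$.

**Item 2.** By Theorem 4.4, each $U_i$ has dimension 1 or 2. The number of ordered decompositions of $K^*$ with dimensions $(k_0,\dots,k_s)$ is
$$|GL_n(\mathbb F_2)|\Big/\prod_i|GL_{k_i}(\mathbb F_2)|.$$
We have $|GL_1(\mathbb F_2)|=1$ and $|GL_2(\mathbb F_2)|=6$. A point has one De Morgan complementation. A line over $\mathbb F_2$ has two, given by the two cyclic permutations of its three points.

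So the total is $|GL_n(\mathbb F_2)|$ times a sum over the compositions of $n$ into parts 1 and 2, where each part 2 has weight $1/3$. This sum is $a_n$. By Theorem 4.6, the preferential contractions are those with no part 2, and there are $|GL_n(\mathbb F_2)|$ of them. Finally, $a_n\ge\frac43a_{n-2}$, so the fraction $1/a_n$ decreases exponentially. $\blacksquare$
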